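\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\XX{\mathcal{X}}

\begin{document}

\title{Luce weights from marginal choice data: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Azrieli and Rehbeck study a finite choice problem in which only the frequencies of menus and the overall frequencies of choices are observed. They show that if every two alternatives are sometimes available together, then aggregation maps normalized positive Luce weights bijectively onto the relative interior of a core. We give a short self-contained proof, under the weaker assumption that the observed menus connect the alternatives. Among the weight vectors in which every under-chosen alternative has the largest weight, one maximizes that weight, and this vector fits the data. The proof uses no degree theory, duality or calculus. Their characterizations of unrestricted choice, random utility and temptation, and their necessary and sufficient conditions for preference for flexibility, follow as consequences.
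\end{abstract}

\section{Introduction}\label{sec-introduction}

Sales records often show how frequently each product was bought, but not what else was on the shelf at the time. \citet{AR} model this situation by a \emph{marginal stochastic choice dataset}: a distribution $\mu$ over the menus of a finite set $X$, together with a distribution $\lambda$ over $X$. Whenever the menu lies inside a set $S$, so does the choice. Any such data must therefore satisfy
\begin{equation}\label{eqn-intro}
\sum_{a\in S}\lambda(a)\ \ge\ \sum_{A\subseteq S}\mu(A)\qquad\text{for all } S\subseteq X. \tag{$*$}
\end{equation}
For fixed $\mu$, the distributions $\lambda$ that satisfy (\ref{eqn-intro}) form the core of a cooperative game.

The result we treat as the main theorem of that paper is its Proposition 5.\footnote{Result numbers refer to the arXiv version of August 2022.} Suppose that any two alternatives share a menu of positive probability. Then the model of \citet{Luce} generates exactly the relative interior of the core, and each such $\lambda$ comes from a single normalized vector of weights. The hard part is the existence of the weights, for which the original argument uses Brouwer's invariance of domain theorem.

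Our proof of existence takes two paragraphs. Call an alternative under-chosen if its predicted share is below its observed share. Consider only those weight vectors in which every under-chosen alternative has the largest weight, as is the case for equal weights. The strict inequalities in (\ref{eqn-intro}) keep these vectors away from the boundary of the simplex, so one of them maximizes the largest weight. If that vector did not fit the data, we could reduce the weight of an over-chosen alternative and renormalize, which would increase the largest weight further.

We prove the theorem whenever the menus connect the alternatives. This is weaker than the original hypothesis, and it is necessary for uniqueness. We then deduce Propositions 1, 2, 8 and 10 of \citet{AR}, which concern unrestricted choice, random utility and two models of menu choice. The max-flow min-cut theorem and the description of the extreme points of the core in \citet{Shapley} are not needed. We do not revisit the other results of that paper, such as those on random consideration sets.

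\subsection{Literature review}\label{subsec-lit}

The contribution here is a proof, since the statements are known. The argument of \citet{AR} adapts that of \citet{MSS} for weighted Shapley values. Finding Luce weights also amounts to scaling the menu--alternative incidence matrix so that it has prescribed row and column sums, a connection developed by \citet{QGGU}. In that form the theorem goes back to \citet{Brualdi} and \citet{Menon}; see \citet{Idel} for a survey of proofs. The case of binary menus is essentially due to \citet{Zermelo} and \citet{Ford}.

The simplest earlier proof that we know is the likelihood argument common in those literatures. It minimizes
$$F(x)=\sum_A\mu(A)\log\sum_{a\in A}e^{x_a}-\sum_a\lambda(a)x_a$$
and reads off the weights $e^{x_a}$ from the first-order condition. To show that a minimum exists, one bounds each logarithm below by a maximum, sorts the coordinates of $x$, and sums by parts against (\ref{eqn-intro}) along the resulting chain of sets. That proof is also short, but it needs a potential, a growth estimate for it, and its derivative. Ours needs none of the three. It works with the choice shares directly, and it applies (\ref{eqn-intro}) to a single set, the set on which a limit of weights vanishes.

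The closest earlier idea is the solution of the Schr\"odinger system by \citet{Fortet}, as presented by \citet{Leonard}. Fortet starts the unknowns at a ceiling, lowers them by a truncated monotone iteration, and concludes by comparing total masses. Our condition on under-chosen alternatives is a static counterpart of that ceiling. In L\'eonard's account a strictly positive kernel keeps the limit from vanishing, whereas an incidence matrix has zeros and the core inequalities must do this job. Adjusting one coordinate at a time is also familiar from markets with substitutes \citep{KC}, and \citet{Berry} and \citet{CCGW} use substitution to invert demand systems. What we add is the extremal formulation. It dispenses with the iteration, and it lets the proof start from equal weights and use the core inequalities in one line.

Our uniqueness argument is the standard comparison of ratios, also used by \citet{AR}. For the random utility result alone, a short proof by separation is already available \citep{Derks}. The link between matrix scaling and Hall-type conditions, on which Section \ref{sec-RUM} relies, is also known; see \citet{HHS}.

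\section{Preliminaries}\label{sec-preliminaries}

Let $X$ be a set of $n\ge1$ alternatives and let $\XX$ be the family of its non-empty subsets, called menus. We write $\Delta(Y)$ for the simplex of distributions on a finite set $Y$, and $Int$ for relative interior. For $p\in\RR^X$ and $S\subseteq X$, put $p(S)=\sum_{a\in S}p(a)$. A set $S$ is \emph{proper} if $\emptyset\ne S\ne X$.

A dataset is a pair $(\mu,\lambda)\in\Delta(\XX)\times\Delta(X)$. A menu $A$ is \emph{observed} if $\mu(A)>0$. Put
$$v_\mu(S)=\sum_{A\subseteq S}\mu(A),\qquad
Core(v_\mu)=\{\lambda\in\Delta(X):\ \lambda(S)\ge v_\mu(S)\ \text{ for all } S\subseteq X\}.$$
The core is cut out of the hyperplane $\lambda(X)=1$ by the inequalities for proper $S$, and none of these functionals $\lambda\mapsto\lambda(S)$ is constant on the hyperplane. Hence, as soon as one point satisfies all of them strictly,
\begin{equation}\label{eqn-interior}
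Int(Core(v_\mu))=\{\lambda\in\Delta(X):\ \lambda(S)>v_\mu(S)\ \text{ for all proper } S\}.
\end{equation}

\section{The Luce model}\label{sec-Luce}

An agent with positive weights $u\in\RR^X$ picks $a$ from $A$ with probability $u(a)/u(A)$. Given $\mu$, the aggregate share of $a$ is
\begin{equation}\label{eqn-Luce}
L_u(a)=\sum_{A\ni a}\mu(A)\frac{u(a)}{u(A)}.
\end{equation}
The vector $L_u$ lies in $\Delta(X)$, depends continuously on $u$, and does not change when $u$ is multiplied by a positive constant.

\begin{definition}
The distribution $\mu$ is \emph{connected} if for every proper $S$ some observed menu meets both $S$ and $X\setminus S$.
\end{definition}

If every two alternatives share an observed menu, then $\mu$ is connected. So the next result contains Proposition 5 of \citet{AR}, including their remark that the bijection is a homeomorphism.

\begin{proposition}\label{prop-Luce}
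If $\mu$ is connected, then $u\mapsto L_u$ is a homeomorphism from $Int(\Delta(X))$ onto $Int(Core(v_\mu))$.
\end{proposition}

\begin{proof}
Summing (\ref{eqn-Luce}) over $a\in S$ gives
$$L_u(S)=v_\mu(S)+\sum_{A\not\subseteq S}\mu(A)\frac{u(A\cap S)}{u(A)}.$$
By connectedness the last sum is positive for every proper $S$. Thus (\ref{eqn-interior}) holds and $L_u\in Int(Core(v_\mu))$. Moreover, if positive vectors $u_k$ converge to $u\in\Delta(X)$ and $Z=\{a:u(a)=0\}$, then $Z\ne X$ and
\begin{equation}\label{eqn-limit}
L_{u_k}(Z)\longrightarrow v_\mu(Z),
\end{equation}
because $u(A\cap Z)=0<u(A)$ for every $A\not\subseteq Z$.

\medskip
\noindent\emph{Onto.}
Fix $\lambda\in Int(Core(v_\mu))$. Call $a$ \emph{under-chosen} at $u$ if $L_u(a)<\lambda(a)$, and let
$$K=\{u\in Int(\Delta(X)):\ \text{every alternative under-chosen at $u$ has weight } \max u\}.$$
The uniform vector belongs to $K$. We claim that $K$ is closed in $\Delta(X)$. Let $u_k\in K$ converge to $u$, with zero set $Z$. For large $k$ the members of $Z$ have weight below $1/n\le\max u_k$, so they are not under-chosen and $\lambda(Z)\le L_{u_k}(Z)$. By (\ref{eqn-limit}) we get $\lambda(Z)\le v_\mu(Z)$, so $Z=\emptyset$ by (\ref{eqn-interior}). An alternative under-chosen at $u$ is then under-chosen at $u_k$ for large $k$. It has the largest weight at those $u_k$, and hence at $u$. So $u\in K$.

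By compactness, choose $u\in K$ with $\max u$ as large as possible, and suppose that $L_u\ne\lambda$. Both vectors sum to one, so some $a$ has $L_u(a)>\lambda(a)$ and some $b\ne a$ is under-chosen. In particular $u(b)=\max u$. Lower $u(a)$ so slightly that it stays positive and the share of $a$ stays above $\lambda(a)$. By (\ref{eqn-Luce}) no other share falls. Thus every alternative that is now under-chosen was under-chosen before, and it still has the largest weight. Rescaling the weights to sum to one gives a point of $K$ in which $b$ has weight greater than $\max u$, a contradiction. Hence $L_u=\lambda$.

\medskip
\noindent\emph{One-to-one.}
Let $u\ne w$ be in $Int(\Delta(X))$. Rescale $w$ so that $w\ge u$, with equality exactly on a non-empty set $S$. This set is proper, since $u$ and $w$ are not proportional. Take an observed menu $B$ that meets both $S$ and $X\setminus S$, and take $a\in B\cap S$. Then $u(a)/u(A)\ge w(a)/w(A)$ for every $A\ni a$, with strict inequality for $A=B$. So $L_u(a)>L_w(a)$.

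\medskip
\noindent\emph{Continuity of the inverse.}
Suppose that $u_k\in Int(\Delta(X))$ and $L_{u_k}\to\lambda\in Int(Core(v_\mu))$. By (\ref{eqn-limit}), the zero set $Z$ of any limit point $u$ of $(u_k)$ satisfies $\lambda(Z)=v_\mu(Z)$, so it is empty. Then $L_u=\lambda$, which determines $u$. Hence $u_k\to u$.
\end{proof}

The limit (\ref{eqn-limit}) also repairs a step in the 2022 proof. It is asserted there that some share tends to zero as the weights approach the boundary of the simplex. This fails when all singleton menus are observed, since $L_u(a)\ge\mu(\{a\})$. What does happen is that a core inequality becomes tight.

For general $\mu$, join two alternatives if they share an observed menu, and call the connected components of this graph the \emph{components} of $\mu$. There is exactly one component if and only if $\mu$ is connected.

\begin{corollary}\label{coro-general}
For every $\mu$, the image of $Int(\Delta(X))$ under $u\mapsto L_u$ is $Int(Core(v_\mu))$. Moreover, $L_u=L_w$ if and only if $u/w$ is constant on each component.
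\end{corollary}

The proof, in the Appendix, applies Proposition \ref{prop-Luce} to one component at a time.

\section{Random utility}\label{sec-RUM}

\begin{definition}
The dataset $(\mu,\lambda)$ is \emph{rationalizable} if there are $\pi(\cdot|A)\in\Delta(A)$, $A\in\XX$, with $\lambda(a)=\sum_{A\ni a}\mu(A)\pi(a|A)$ for all $a$. It is \emph{RUM rationalizable} if, in addition, there is a distribution $\nu$ over strict rankings of $X$ such that each $\pi(a|A)$ is the $\nu$-probability that $a$ is ranked first in $A$.
\end{definition}

The following combines Propositions 1 and 2 of \citet{AR}. It makes no assumption on $\mu$.

\begin{proposition}\label{prop-RUM}
For any dataset $(\mu,\lambda)$, the following are equivalent:
\begin{enumerate}
\item It is RUM rationalizable.
\item It is rationalizable.
\item $\lambda\in Core(v_\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement 1 implies 2 by definition, and 2 implies 3 because a choice from a subset of $S$ lies in $S$. Assume 3. For $0<\epsilon<1$ put
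$$\mu_\epsilon=(1-\epsilon)\mu+\epsilon\,\delta_X,\qquad \lambda_\epsilon(a)=(1-\epsilon)\lambda(a)+\epsilon/n,$$
where $\delta_X$ is the point mass at the menu $X$. Then $\mu_\epsilon$ is connected, and $\lambda_\epsilon(S)>(1-\epsilon)v_\mu(S)=v_{\mu_\epsilon}(S)$ for proper $S$. Proposition \ref{prop-Luce} gives Luce weights $u$ for $(\mu_\epsilon,\lambda_\epsilon)$.

Now use the classical fact that a Luce rule is a random utility rule \citep{BM}. Give the alternatives independent exponential arrival times with rates $u(a)$, and rank them in order of arrival. Then $a$ comes first in $A$ with probability $\int_0^\infty u(a)e^{-tu(A)}\,dt=u(a)/u(A)$. So the law $\nu_\epsilon$ of this ranking RUM rationalizes $(\mu_\epsilon,\lambda_\epsilon)$. There are finitely many rankings, so $\nu_\epsilon$ has a limit point as $\epsilon\to0$, and this limit RUM rationalizes $(\mu,\lambda)$.
\end{proof}

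\section{Endogenous availability}\label{sec-2-period}

Now each agent first selects a menu from a non-empty feasible family $\XX'\subseteq\XX$ and then selects an alternative from it. Let $\mu$ be supported on $\XX'$. Following \citet{AR}, a population of agents rationalizes $(\mu,\lambda)$ if two conditions hold. Each $\mu(A)$ is the probability that $A$ is the unique best feasible menu. Each $\lambda(a)$ is the probability that there is a unique best feasible menu and $a$ is the unique best alternative in it. The two results below are their Propositions 8 and 10. Both are proved in the Appendix.

\subsection{Temptation and self-control}

An agent in the model of \citet{GP} is a pair $f,g\in\RR^X$. She values a menu at $U(A)=\max_A(f+g)-\max_A g$, and then maximizes $f+g$ within the menu. For $A\in\XX'$, let $\bar A$ consist of the members of $A$ that lie in no feasible menu $B\subsetneq A$.

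\begin{proposition}\label{prop-TSC}
A population of such agents rationalizes $(\mu,\lambda)$ if and only if $\bar A\ne\emptyset$ for every observed $A$ and $\lambda(S)\ge\sum_{A\in\XX':\,\bar A\subseteq S}\mu(A)$ for all $S\subseteq X$.
\end{proposition}

\subsection{Preference for flexibility}

An agent in the model of \citet{Kreps} is the law of an integrable random vector $z\in\RR^X$. She values a menu at $U(A)=\EE(\max_{a\in A}z_a)$, and then observes $z$ and maximizes it within the menu.

\begin{proposition}\label{prop-PF}
If a population of such agents rationalizes $(\mu,\lambda)$, then every observed menu is maximal in $\XX'$ under inclusion and $\lambda\in Core(v_\mu)$. Conversely, such a population exists if every observed menu is maximal in $\XX'$ and $\lambda\in Int(Core(v_\mu))$.
\end{proposition}

\section{Final comments}

The existence argument uses little about the Luce formula. Let $u\mapsto L_u\in\Delta(X)$ be any continuous, scale-invariant map on positive vectors that satisfies (\ref{eqn-limit}), and suppose that lowering one weight never lowers the share of another alternative. The same two paragraphs show that $L$ attains every $\lambda\in\Delta(X)$ with $\lambda(S)>v_\mu(S)$ for all proper $S$. The likelihood argument, by contrast, requires the shares to be the gradient of a potential in the log-weights.

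\appendix

\section{Proofs}

\noindent\textbf{Proof of Corollary \ref{coro-general}}

\smallskip

Let $X_1,\ldots,X_m$ be the components and put $r_i=v_\mu(X_i)$. Each observed menu lies in one component, so $v_\mu(S)=\sum_i v_\mu(S\cap X_i)$ and $\sum_i r_i=1$. Every $\lambda$ in the core therefore has $\lambda(X_i)=r_i$.

If $r_i=0$, then $X_i$ is a single alternative that is never available, and both $L_u$ and all core vectors vanish on it. If $r_i>0$, let $\mu_i$ be $\mu$ conditioned on $A\subseteq X_i$. This distribution is connected on $X_i$, and the restriction of $L_u$ to $X_i$ is $r_i$ times the Luce map of $\mu_i$, evaluated at $u|_{X_i}$. The core of $v_\mu$ is the product of the sets $r_i\,Core(v_{\mu_i})$, with the factor $\{0\}$ when $r_i=0$. The relative interior of a product is the product of the relative interiors, so both claims follow from Proposition \ref{prop-Luce} applied to each $\mu_i$. \qed

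\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-TSC}}

\smallskip

Given a rationalizing population, let $p(A,a)$ be the probability that $A$ is the unique best menu and $a$ is the unique best alternative in it. Then $\sum_A p(A,a)=\lambda(a)$ and $\sum_a p(A,a)\le\mu(A)$. Since $\lambda$ and $\mu$ both sum to one,
\begin{equation}\label{eqn-joint}
\sum_{a\in A} p(A,a)=\mu(A)\qquad\text{for all } A\in\XX'.
\end{equation}
If $a$ maximizes $f+g$ on $A$ and $a\in B\subsetneq A$, then $U(B)\ge U(A)$. So $p(A,a)=0$ unless $a\in\bar A$. Together with (\ref{eqn-joint}), this gives both conditions.

Conversely, let $\bar\mu$ be the distribution of $\bar A$ when $A$ has distribution $\mu$. The conditions say that $\bar\mu\in\Delta(\XX)$ and $\lambda\in Core(v_{\bar\mu})$. By Proposition \ref{prop-RUM}, some $\pi$ rationalizes $(\bar\mu,\lambda)$.

For each observed $A$ and each $a\in\bar A$, put mass $\mu(A)\pi(a|\bar A)$ on the agent with $f=2\cdot\mathbf 1_{\{a\}}$ and $g=\mathbf 1_{X\setminus A}$. (These are the agents used by \citet{AR}.) For this agent $U(A)=2$. A feasible menu without $a$ has value $0$. A feasible menu $B\ne A$ containing $a$ is not a subset of $A$, so it has value $1$. The agent thus strictly prefers $A$, and then strictly prefers $a$. This population rationalizes $(\mu,\lambda)$. \qed

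\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-PF}}

\smallskip

Here $U$ is monotone under inclusion, so only a maximal feasible menu can be the unique best one. The derivation of (\ref{eqn-joint}) applies unchanged. Hence $(\mu,\lambda)$ is rationalizable and $\lambda\in Core(v_\mu)$.

Conversely, Corollary \ref{coro-general} gives positive weights $u$ with $L_u=\lambda$. For each observed $A$, put mass $\mu(A)$ on the agent for whom $z=\mathbf 1_{\{a\}}$ with probability $u(a)/u(A)$, $a\in A$. She has $U(B)=u(A\cap B)/u(A)$. Since $A$ is maximal in $\XX'$, this is less than $1=U(A)$ for every other feasible $B$. So she selects $A$, and then $a$ is her unique best alternative with probability $u(a)/u(A)$. The aggregate shares are $L_u=\lambda$. \qed

\end{document}
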